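# The value of a costly look: paying to buy information in exponential bandit games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Keller, Rady and Cripps's [2005] game with $N\ge 2$ players and a prior above the single-agent cut-off. A player pays a lump sum $c$ each time he privately checks whether anyone has had a breakthrough. We ask whether this cost can make players better off than they are in any equilibrium with free information, and show that it can.

Let $V^0$ be the best average equilibrium payoff with free information, in the frequent-action limit. As $c\to0$, the average equilibrium payoffs, net of costs and including mixed equilibria, fill the interval $[V^0,V^0+K\sqrt c]$ up to $o(\sqrt c)$, for an explicit $K>0$. With many players, a vanishing cost attains an upper bound valid for all costs and equilibria if $Nc\to\infty$, and has no effect in the limit if $Nc\to0$. For priors above the myopic cut-off, we find the optimal cost to first order: it is proportional to $(\log N)/N$. If a check also reveals past actions, the pure Nash outcomes are unchanged.

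## 1 Introduction

Firms testing the same new technique can often find out how their rivals are doing, at a price. An oil company can send a scout to a neighboring field, or order a report from a consultant. It chooses when to do so, and its rivals need not know. Would the industry be better off if such reports were free?

The standard model for this question is that of Keller, Rady and Cripps [2005] (KRC hereafter). Players divide a resource between a safe arm and a risky arm of unknown type, and one breakthrough proves that the risky arm is good. Actions and outcomes are public, and players free-ride. Hörner, Klein and Rady [2022] (HKR) determine the best that perfect Bayesian equilibria can achieve when the period between moves vanishes: everybody experiments until the belief reaches the cut-off at which a single agent would stop. We call the resulting payoff $V^0$.

Marlats and Ménager's working paper (MM) introduces the game of *Paying to buy information*, in which a player pays a flow cost to watch his opponent. They report that the cost speeds up learning but lowers payoffs in their symmetric Markov equilibrium. With irreversible stopping of observation, Marlats and Ménager [2021] construct equilibria that improve on KRC's symmetric equilibrium. That equilibrium is itself worse than $V^0$.

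In this paper we ask whether paying to buy information can beat $V^0$, and by how much. We depart from MM by charging for each look rather than for the time spent looking. A flow cost puts no price on a brief glance, although a glance can reveal a past breakthrough: it is enough to see a rival still using the risky arm after he should have stopped. In our main model a report says only whether a breakthrough has occurred. For priors above the single-agent cut-off, we obtain three results.

1. **Small costs.** The best equilibrium pays $V^0+K\sqrt c+o(\sqrt c)$ on average, net of costs, where $K>0$ is explicit. No equilibrium, pure or mixed, pays less than $V^0-O(c)$ on average (Propositions 2 and 3).
2. **Many players.** No cost and no equilibrium brings any player closer to the full-information payoff than an explicit gap, which is zero above the myopic cut-off. Some equilibria approach this bound if $c\to0$ and $Nc\to\infty$. If $Nc\to0$, the cost has no effect in the limit (Proposition 4).
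3. **The optimal cost.** Above the myopic cut-off, the best cost is asymptotic to $(rs/\lambda)(\log N)/N$, where $r$ is the discount rate, $s$ the safe payoff and $\lambda$ the breakthrough rate. For large $N$, a cost of this size supports exactly the planner's allocation (Proposition 5).

If reports also show actions, as in MM, the pure Nash outcomes are the same (Proposition 1).

The intuition is as follows. Suppose that all players experiment until a common date and then buy one report. Nobody wants to stop early without looking, because his own failures have not made him pessimistic enough. Nobody wants to bring his report forward, because he would miss the others' last experiments. The tempting deviation is to peek, stop, and look again at the common date. Its gain is quadratic in the amount of experimentation done beyond the single-agent cut-off, and it costs one more report. An excess of order $\sqrt c$ is therefore sustainable, and it benefits the other players at first order.

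The contrast between a second-order private loss and a first-order external effect goes back to Akerlof and Yellen [1985] and Mankiw [1985]. It is also known that late information can encourage experimentation. Heidhues, Rady and Strack [2015] obtain efficiency for optimistic priors by postponing communication about private payoffs. Renault, Solan and Vieille [2025] obtain extra experimentation with private payoffs and no messages. Bimpikis and Drakopoulos let a designer delay disclosure, and Wuggenig [2014] and Board and Meyer-ter-Vehn [2024] let a network delay it. The bound in Proposition 4(a) is the counterpart of Board and Meyer-ter-Vehn's second-best benchmark. Our marginal analysis of hidden effort is close to theirs and to that of Bonatti and Hörner [2011]. The difficulty of getting players to pay for secret monitoring is familiar from Ben-Porath and Kahneman [2003].

In the experimentation models just cited, a player cannot obtain the delayed news on his own. Here he can obtain it at any instant, and the delay is his choice. To our knowledge, the resulting payoff bounds and optimal cost are new.

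Section 2 recalls the model and its benchmarks. Section 3 introduces reports, Section 4 studies best responses and equilibria, and Section 5 gives the welfare results. Section 6 discusses their scope.

## 2 Strategic experimentation with exponential bandits

### 2.1 The model

**Bandit problem.** Time is continuous, and $N\ge2$ players discount at rate $r>0$. At each date a player allocates a fraction $k\in[0,1]$ of his resource to the risky arm $R$ and the rest to the safe arm $S$, which pays $s>0$ per unit. The risky arms are all good, with prior probability $p<1$, or all bad. A bad arm pays nothing. A good arm produces breakthroughs at rate $\lambda k$, independently across players, and pays $g>s$ per unit on average.

**Payoffs.** Flow payoffs are weighted by $re^{-rt}$. A player who knew the state would get $pg+(1-p)s$ in expectation. His *loss* is this number minus his expected payoff.

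**Notation.** Let
$$A=p(g-s),\qquad B=(1-p)s,\qquad \mu=\frac r\lambda,\qquad \theta=\frac r{r+\lambda},\qquad w(z)=1-p+pe^{-\lambda z}.$$
Thus $w(z)$ is the probability of no breakthrough in $z$ units of experimentation, and $\lambda\theta=r(1-\theta)$. The single-agent cut-off is $p^*=\theta s/(g-s+\theta s)$ and the myopic cut-off is $s/g$. We assume $p>p^*$ throughout, and define $T>0$ by
$$Ae^{-\lambda T}=\theta B .$$
After $T$ units of unsuccessful experimentation the belief equals $p^*$.

### 2.2 Benchmarks

**Single agent.** An isolated player who uses $R$ until date $y$, and afterwards only if successful, loses $B(1-e^{-ry})+Ae^{-(r+\lambda)y}$. The unique minimizer is $y=T$, with loss $L^a=B-(1-\theta)Be^{-rT}$.

**Planner.** If everybody uses $R$ until $\tau$, and afterwards only if someone was successful, each player loses
$$\ell(\tau)=B(1-e^{-r\tau})+Ae^{-(r+N\lambda)\tau}.$$
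This function decreases until $T_N/N$, where $Ae^{-\lambda T_N}=rB/(r+N\lambda)$. Stopping at that date is the planner's solution (KRC). Note that $T_N>T$.

**Free information.** Let
$$\tau_0=T/N,\qquad L^0=\ell(\tau_0)=B-(1-\theta)Be^{-rT/N}<L^a,\qquad V^0=pg+(1-p)s-L^0 .$$
Consider the game with public actions and outcomes in which players move every $\Delta$ units of time. By HKR's Theorem 1, applied to conclusive breakthroughs, the supremum of its average perfect Bayesian equilibrium payoffs tends to $V^0$ as $\Delta\to0$. We use this result only to interpret $V^0$. It leaves out KRC's infinite-switching equilibria, which HKR point out have no discrete-time counterpart.

## 3 Paying to buy reports

A player observes only his own actions and outcomes. At any date $t$ he may buy a *report*, which lowers his payoff by $ce^{-rt}$, where $c>0$. The report says whether anyone has had a breakthrough by date $t$. Purchases are not observed.

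A player who knows of a breakthrough uses $R$ forever and buys nothing. A pure strategy is therefore a *plan* $(k,D)$, followed as long as he knows of none. It consists of a measurable allocation $k(t)$ and a locally finite set $D$ of purchase dates. Write $x(t)=\int_0^tk$.

Players may randomize independently over plans, and *equilibrium* means Nash equilibrium. An uninformed player never detects a deviation by an opponent, so these equilibria involve no threats.

Given the strategies, let
$$\hat x_j(t)=-\frac1\lambda\ln E\,e^{-\lambda x_j(t)},\qquad X_t=\sum_j\hat x_j(t),\qquad Z_i(t)=\sum_{j\ne i}\hat x_j(t).$$
Each $\hat x_j$ has slope in $[0,1]$, and equals $x_j$ if $j$ does not randomize. We call $X=X_\infty$ the *amount of experimentation*. A good arm is never discovered with probability $e^{-\lambda X}$.

Fix a player, and drop his index. Let $d(t)$ be his last purchase date in $[0,t]$, or $0$ if there is none, and put
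$$z(t)=x(t)+Z(d(t)),\qquad z(0^-)=0.$$
Everybody follows his plan until the first breakthrough. Hence, if the arm is good, this player is still uninformed at $t$ with probability $e^{-\lambda z(t)}$. His loss is
$$L(k,D)=\int_0^\infty re^{-rt}\big[Bk(t)+A(1-k(t))e^{-\lambda z(t)}\big]dt+c\sum_{t\in D}e^{-rt}w(z(t^-)).\tag{1}$$
It depends on his opponents only through $Z$, and is nonincreasing in $Z$.

We write $\pi(y)$ for the plan that uses $R$ until $y$, buys one report at $y$, and uses $S$ afterwards.

## 4 Best responses and equilibria

### 4.1 Best responses

For a given plan, define
$$G(t)=\int_t^\infty re^{-ru}A(1-k(u))e^{-\lambda z(u)}du+cp\sum_{u\in D,\,u>t}e^{-ru}e^{-\lambda z(u^-)},$$
$$M(t)=re^{-rt}\big[Ae^{-\lambda z(t)}-B\big]+\lambda G(t).$$
Here $G(t)$ is the part of the loss incurred after $t$ in the good state. By (1), the derivative of $L$ in a bounded, compactly supported direction $\delta k$ is $-\int M\,\delta k$. So $M(t)$ is the marginal value of experimenting at $t$.

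**Lemma 1 (Best responses).**

(a) *A best response exists.*

(b) *Suppose a plan with finite loss minimizes $L$ among the plans that agree with it before $t_0$. Then there is a stopping date $y\in[t_0,t_0+T]$ such that $k=1$ a.e. on $[t_0,y)$ and $k=0$ a.e. after $y$. On $[t_0,y)$ we have $M>0$, and no report is bought.*

(c) *Every best response satisfies*
$$rAe^{-\lambda z(y)}+\lambda Ae^{-\lambda(y+Z(\infty))}\le rB,\tag{2}$$
*and therefore*
$$\theta z(y)+(1-\theta)(y+Z(\infty))\ge T.\tag{3}$$

*Proof.* (a) Take a minimizing sequence. A purchase before $t$ costs at least $c(1-p)e^{-rt}$, so the number of such purchases is bounded along the sequence. Along a subsequence, $k$ converges weak-\*, $x$ converges locally uniformly, and the $n$-th purchase date converges in $[0,\infty]$ for every $n$. Then $z$ converges a.e., and the integral in (1) converges. The sum is lower semicontinuous, since dates that merge are paid for only once.

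(b) Optimality requires $k=1$ where $M>0$ and $k=0$ where $M<0$, a.e. after $t_0$.

The player could *give up* after any $t\ge t_0$, that is, use $S$ and buy nothing. His loss after $t$ would then be $e^{-rt}Ae^{-\lambda z(t)}$. This bounds $G(t)$ from above, so
$$M(t)\le rBe^{-rt}\big[e^{\lambda(T-z(t))}-1\big].$$
Hence $M\le0$ where $z\ge T$, and $k=0$ a.e. where $z>T$. Also $k=0$ a.e. on the interval where $z=T$, since $x$ is constant there.

The function $M$ is right-continuous and jumps down at purchases. Between purchases it is absolutely continuous, with
$$M'(t)=-r^2Be^{-rt}\big[e^{\lambda(T-z(t))}-1\big].$$
So $M$ is strictly decreasing on the interval where $z<T$. The date $y=\inf\{t\ge t_0:M(t)\le0\}$ therefore has the stated properties for $k$ and $M$. It is at most $t_0+T$, because $z<T$ on $[t_0,y)$.

Suppose a report is bought in $[t_0,y)$. Replace all purchases in $[t_0,y]$ by a single purchase at $y$. The integrand of (1) on $[t_0,y)$ is unchanged, as $k=1$ there, and $z$ is no smaller from $y$ on. The new purchase costs strictly less than the first of the old ones. This contradicts optimality.

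(c) We have $M(y)\le0$ and $G(y)\ge e^{-ry}Ae^{-\lambda(y+Z(\infty))}$, which gives (2). Dividing by $rB$ yields
$$\theta e^{\lambda(T-z(y))}+(1-\theta)e^{\lambda(T-y-Z(\infty))}\le1.$$
Convexity of the exponential gives (3). ∎

Consider a plan that stops at $y$ and buys its first report at $t\in[y,\infty]$. Its loss is at least
$$B(1-e^{-ry})+(e^{-ry}-e^{-rt})Ae^{-\lambda y}+e^{-rt}\big[cw(y)+Ae^{-\lambda(y+Z(\infty))}\big],$$
and hence at least
$$\Psi(y):=B(1-e^{-ry})+e^{-ry}\min\big\{Ae^{-\lambda y},\ cw(y)+Ae^{-\lambda(y+Z(\infty))}\big\}.\tag{4}$$
If $Z(y)=Z(\infty)$, this bound is attained, either by never buying or by $\pi(y)$.

### 4.2 Equilibria

We first compute the value of peeking. Suppose that $Z(y)=Z(\infty)$, and write $y+Z(\infty)=T+Y$. The *peek* of length $h\in(0,y]$ stops at $y-h$ and buys reports at $y-h$ and $y$.

Put $\zeta=y-h+Z(y-h)$. Since $Z$ has slope at most $N-1$, we have $\zeta\ge T+Y-Nh$. By (1), the gain of the peek over $\pi(y)$, multiplied by $e^{ry}$, equals
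$$(e^{rh}-1)(B-Ae^{-\lambda\zeta})-\theta Be^{-\lambda Y}(e^{\lambda h}-1)-c\big[w(\zeta)+e^{rh}w(y-h)-w(y)\big].\tag{5}$$
The first two terms sum to at least
$$\Phi(Y,h):=B(e^{rh}-1)\big(1-\theta e^{\lambda(Nh-Y)}\big)-\theta Be^{-\lambda Y}(e^{\lambda h}-1),$$
with equality if all opponents use $R$ until $y$.

In the expansion of $\Phi$ at the origin, the linear terms cancel because $\lambda\theta=r(1-\theta)$. For fixed $N$ we get
$$\Phi(Y,h)=r\lambda B\Big[Yh-\frac\beta2h^2\Big]+O\big((|Y|+h)^3\big),\qquad\beta:=1+2\theta(N-1).\tag{6}$$

Now fix any equilibrium. Let $y_-$ and $y_+$ be the smallest and largest points in the supports of the players' stopping dates. Choose a player $i$ whose support contains $y_+$, and set
$$Y=y_++Z_i(\infty)-T.$$

**Lemma 2 (The last experimenter).** *In any equilibrium,*
$$T\le X\le T+Y\le Ny_+,\qquad \frac{T-Y/\mu}N\le y_-\le y_+\le\tau_0+\frac Y\theta.\tag{7}$$
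*Moreover, at least one of the following holds.*

(i) $\theta B(1-e^{-\lambda Y})\le c$.

(ii) *The plan $\pi(y_+)$ is a best response of player $i$, and for all $Y'\le Y$ and $0<h\le y_+$,*
$$\Phi(Y',h)\le c\big[w(T+Y'-Nh)+e^{(r+\lambda)h}-1\big].\tag{8}$$

*Proof.* Since $y_-\le\hat x_j(\infty)\le y_+$ for all $j$, we have $Ny_-\le X\le T+Y\le Ny_+$.

Take a player $j$ whose support contains $y_-$, and apply (3) to best responses whose stopping dates tend to $y_-$. We have $z(y)\le y+Z_j(y)$, which tends to $Ny_-$, and $y_-+Z_j(\infty)\le X$. Hence
$$\theta Ny_-+(1-\theta)X\ge T.$$
This gives $X\ge T$ and $Ny_-\ge T-Y/\mu$. The last inequality in (7) follows from $y_+\le T+Y-(N-1)y_-$ and $1+1/\mu=1/\theta$.

Player $i$ has best responses with stopping dates tending to $y_+$. By continuity, his loss is at least $\Psi(y_+)$. Since $Z_i(y_+)=Z_i(\infty)$, this value is attainable. So either stopping at $y_+$ without ever buying, or $\pi(y_+)$, is a best response.

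In the first case he solves the single-agent problem, so $y_+=T$ and $Y=Z_i(\infty)$. Comparing with $\pi(T)$ gives (i).

In the second case (5) is nonpositive. Use $w(\zeta)\le w(T+Y-Nh)$ and $w(y-h)\le e^{\lambda h}w(y)$ to obtain (8) for $Y'=Y$. The left side of (8) increases with $Y'$ and the right side decreases, so it also holds for $Y'<Y$. ∎

*Remark.* Suppose instead that reports are free and continuous, so that $z=x+Z$. Then $M$ still decreases where $z<T$, and the proof of Lemma 1 gives (3) and $y+Z(y)\le T$ whenever $y>0$. Hence $Y\le0$, and (7) forces everybody to stop at $\tau_0$. So $V^0$ is also the right benchmark for our own game at zero cost.

The next lemma is our tool for constructing equilibria.

**Lemma 3 (Symmetric equilibria).** *Let $T<N\tau\le T_N$, and suppose that*
$$(r+\lambda)c<rB\big(1-e^{-\lambda(N\tau-T)}\big),\qquad rAe^{-\lambda\tau}+\lambda Ae^{-\lambda N\tau}>rB,\qquad\ell(\tau)+c<L^a.\tag{9}$$
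*If $\pi(\tau)$ is not a best response to itself, then some best response stops at a date $y<\tau$, has $y\in D\subset[y,\tau]$, and buys at least twice. If in addition to (9) we have $c\ge s(e^{r\tau}-1)$, then $\pi(\tau)$ is a symmetric equilibrium.*

*Proof.* Here $Z(t)=(N-1)\min\{t,\tau\}$, and $\pi(\tau)$ loses $\ell(\tau)+ce^{-r\tau}w(\tau)$. Suppose that a best response does strictly better, and let $y$ be its stopping date.

The first branch of $\Psi$ is at least $L^a$. For $y\ge\tau$, the second branch has derivative at least
$$e^{-ry}\big[rB(1-e^{-\lambda(N\tau-T)})-(r+\lambda)c\big]>0.$$
At $y=\tau$ this branch equals the loss of $\pi(\tau)$. Hence $y<\tau$.

If no report were bought at $y$, we would have $z(y)=y$, and (2) would contradict the second condition in (9). So $y\in D$.

At most one report is bought in $[\tau,\infty)$, since a second would be useless. The loss is affine in $e^{-rt}$, where $t$ is its date. If $t>\tau$, optimality makes this function constant, and we may move the purchase to $\tau$. So we may assume $D\subset[y,\tau]$.

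If $D=\{y\}$, the loss is $\ell(y)+ce^{-ry}w(y)$. This exceeds the loss of $\pi(\tau)$, because $\ell$ decreases up to $T_N/N$. So there are at least two purchases.

Such a plan loses at least $e^{-r\tau}[Ae^{-\lambda N\tau}+cw(\tau)+c(1-p)]$. When $c\ge s(e^{r\tau}-1)$, this is at least the loss of $\pi(\tau)$. ∎

### 4.3 Reports that show actions

Suppose now that a report is *full*: it shows all players' past allocations and outcomes, though not their purchases. At date $0$ and after each negative report, a pure strategy chooses an allocation path and the next purchase date, as functions of the reports received. We require finitely many purchases in bounded time. Until the first breakthrough, a pure profile generates a deterministic profile of plans, and losses are given by (1).

**Proposition 1 (Full reports).** *For every $c>0$, the profiles of plans generated by pure Nash equilibria with full reports are exactly the pure equilibria of the game of Section 3.*

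*Proof of Proposition 1.* If the opponents follow fixed plans, seeing their allocations is useless. So a pure equilibrium of Section 3 remains one with full reports. Conversely, fix a pure equilibrium with full reports.

*Each player buys finitely often.* Suppose that a player buys at dates $t_n\to\infty$. Then $z(t_n^-)\to X\in[0,\infty]$. Measure losses from $t_n$ on in date-$t_n$ units. Giving up just before $t_n$ loses $Ae^{-\lambda X}+o(1)$, whatever the others do. Following the plan loses at least $c(1-p)+Ae^{-\lambda X}-o(1)$, because either $X=\infty$ or his remaining experimentation tends to zero. This is a contradiction.

*Nobody experiments after buying.* Otherwise, let $t_0$ be the latest date at which some player $j$ buys a report and later experiments by a positive amount. Let $j$ switch to any plan that agrees with his own before $t_0$. Reports bought up to and including $t_0$ are unchanged. Each opponent therefore acts as before until his first purchase after $t_0$, and after that purchase he was not going to experiment.

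So the deviation cannot lower $Z_j$ at any date. Since (1) is nonincreasing in $Z_j$, the plan of $j$ must minimize (1), for the equilibrium $Z_j$, among plans that agree with it before $t_0$. Lemma 1(b) then rules out a purchase at $t_0$ followed by experimentation.

Since nobody experiments after buying, no deviation at all can lower $Z_j$. Each plan therefore minimizes (1) for the equilibrium $Z_j$. ∎

## 5 Welfare results

We return to the game of Section 3. We first bound losses in terms of the amount of experimentation.

**Lemma 4.** *In any equilibrium, each player loses at least $\min\{B,Ae^{-\lambda X}\}$. The average loss is at least $\ell(\min\{X,T_N\}/N)$ plus the average expected discounted expenditure on reports.*

*Proof.* Let $y_j$ be the random stopping date of $j$. For a.e. $t$,
$$\hat x_j'(t)=P(y_j>t)\,e^{-\lambda t+\lambda\hat x_j(t)}\le P(y_j>t),\qquad E\big[\mathbf 1_{y_j\le t}\,e^{-\lambda y_j}\big]=(1-\hat x_j'(t))e^{-\lambda\hat x_j(t)}.$$
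Since $z\le x+Z_j$, the expected integral in (1) is at least
$$\int_0^\infty re^{-rt}\big[B\hat x_j'(t)+A(1-\hat x_j'(t))e^{-\lambda X_t}\big]dt.$$
This proves the first claim. Averaging over $j$ and integrating by parts gives
$$\int_0^\infty re^{-rt}\varphi(X_t)\,dt-\frac{\mu A}N,\qquad\varphi(u)=\frac{rBu}N+\Big(1+\frac\mu N\Big)Ae^{-\lambda u}.$$
The function $\varphi$ decreases up to $T_N$ and increases afterwards. As $X_t\le\min\{Nt,X\}$, the expression is no smaller than its value on the path $\min\{Nt,X,T_N\}$. That value is $\ell(\min\{X,T_N\}/N)$. ∎

### 5.1 Amount of experimentation

In this subsection and the next, $N$ is fixed, $c\to0$, and error terms are uniform over equilibria. Let
$$\kappa=\sqrt{\frac{2\beta\,w(T)}{r\lambda B}}=\sqrt{\frac{2\,[1+2\theta(N-1)]}{r\lambda s(1-p^*)}}.$$

**Proposition 2 (Amount of experimentation).**

(a) *In every equilibrium, $T\le X\le T+\kappa\sqrt c+o(\sqrt c)$, and all stopping dates are almost surely within $O(\sqrt c)$ of $\tau_0$.*

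(b) *Fix $\eta\in(0,\kappa)$. For small $c$, the plan $\pi(\tau)$ with $\tau=(T+\eta\sqrt c)/N$ is a symmetric equilibrium.*

*Proof of Proposition 2.* (a) In case (i) of Lemma 2, $Y=O(c)$. In case (ii), suppose that $Y\ge\eta\sqrt c$ for a fixed $\eta>\kappa$. Apply (8) with $Y'=\eta\sqrt c$ and $h=Y'/\beta$, which is less than $\tau_0\le y_+$ for small $c$. By (6),
$$cw(T)\,\eta^2/\kappa^2\le cw(T)+O(c^{3/2}).$$
This is false for small $c$. So $Y\le\kappa\sqrt c+o(\sqrt c)$, and (7) gives the claim.

(b) Here $Y=N\tau-T=\eta\sqrt c$, and $N\tau\le T_N$ for small $c$. The conditions (9) hold for small $c$. The first holds because $c=o(\sqrt c)$, the second because $\tau_0<T$, and the third because $L^0<L^a$.

Suppose that $\pi(\tau)$ is not a best response. Take the best response given by Lemma 3, and write $h=\tau-y$. By (3),
$$(\theta N+1-\theta)h\le Y,$$
so $h=O(\sqrt c)$. Thus $z=T+O(\sqrt c)$ throughout $[y,\tau]$.

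The last purchase must be at $\tau$. Indeed, if it is at $t<\tau$, delaying it changes the loss at the rate
$$e^{-rt}\big[rAe^{-\lambda z(t^-)}-(r+(N-1)\lambda)Ae^{-\lambda z(t)}-rc\,w(z(t^-))\big].$$
This equals $-e^{-rt}[(N-1)\lambda\theta B+O(\sqrt c)]$, which is negative.

If there are two purchases, the plan is a peek. By (5) and (6), its gain over $\pi(\tau)$, multiplied by $e^{r\tau}$, is
$$r\lambda B\Big[Yh-\frac\beta2h^2\Big]-cw(T)+O(c^{3/2})\le cw(T)\Big(\frac{\eta^2}{\kappa^2}-1\Big)+O(c^{3/2})<0.$$

Suppose there are three purchases or more. Compared with the peek, they reduce the integral in (1) by at most
$$\int_y^\tau re^{-rt}A\big[e^{-\lambda Ny}-e^{-\lambda(y+(N-1)t)}\big]dt=e^{-r\tau}\Big[r\lambda B\,\theta(N-1)\frac{h^2}2+O(c^{3/2})\Big].$$
Each purchase after the first costs $e^{-r\tau}c[w(T)+O(\sqrt c)]$. Since $\beta-\theta(N-1)\ge\beta/2$, the gain multiplied by $e^{r\tau}$ is at most
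$$r\lambda B\Big[Yh-\frac\beta4h^2\Big]-2cw(T)+O(c^{3/2})\le2cw(T)\Big(\frac{\eta^2}{\kappa^2}-1\Big)+O(c^{3/2})<0.$$
Both cases contradict the choice of the plan. ∎

### 5.2 Payoffs

Let $\mathcal E(c)$ be the set of average equilibrium payoffs, net of the cost of reports. Put
$$b=\frac{N-1}N\,\lambda\theta Be^{-rT/N},\qquad K=b\kappa>0.$$

**Proposition 3 (Square-root law).** *In every equilibrium the average payoff is $V^0+b(X-T)+O(c)$. Consequently, as $c\to0$,*
$$\frac{\mathcal E(c)-V^0}{\sqrt c}\longrightarrow[0,K]$$
*in the Hausdorff distance. In particular, for every sufficiently small $c>0$, some symmetric pure equilibrium gives each player strictly more than $V^0$.*

*Proof of Proposition 3.* We have $\ell'(\tau_0)=-Nb$ and $X-T=O(\sqrt c)$. By Lemma 4, the average loss is at least
$$\ell(X/N)=L^0-b(X-T)+O(c).$$

Conversely, player $j$ can use $\pi(y_+)$. So he loses at most $f(y_+,Z_j(\infty))+c$, where
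$$f(y,Z)=B(1-e^{-ry})+Ae^{-ry-\lambda(y+Z)}.$$
At the point $(\tau_0,(N-1)\tau_0)$ we have $f=L^0$, $f_y=0$ and $f_Z=-\lambda\theta Be^{-r\tau_0}$. By Proposition 2(a), both arguments are within $O(\sqrt c)$ of this point. The loss of $j$ is therefore at most
$$L^0-\lambda\theta Be^{-r\tau_0}\big[Z_j(\infty)-(N-1)\tau_0\big]+O(c).$$
Averaging, with $\sum_jZ_j(\infty)=(N-1)X$, gives the matching bound.

By Proposition 2(a), the rescaled set lies in $[-o(1),K+o(1)]$. Proposition 2(b), applied to a finite grid of values of $\eta$, shows that it approaches every point of $[0,K]$. ∎

Thus a small cost can lower average payoffs only by an amount of order $c$, whereas it can raise them by an amount of order $\sqrt c$.

### 5.3 Many players

With free information, the loss $L^0$ tends to $\theta B>0$ as $N$ grows, while the planner's loss tends to zero. Define
$$L^*=\frac r\lambda\max\{s-pg,0\}=\mu\max\{B-A,0\}.$$
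Since $A>\theta B$ and $\mu(1-\theta)=\theta$, we have $L^*<\theta B$.

**Proposition 4 (Many players).**

(a) *For every $N$, every $c>0$ and every equilibrium, each player loses at least $L^*$.*

(b) *If $c_N\to0$ and $Nc_N\to\infty$, then for large $N$ there are symmetric pure equilibria whose losses tend to $L^*$.*

(c) *If $Nc_N\to0$, then along any sequence of equilibria every player's loss tends to $\theta B$.*

*Proof of Proposition 4.* (a) Assume $B>A$, and let $L_j$ be the loss of $j$. If $j$ has a best response with $y>0$, then $M(0)>0$. Hence $L_j\ge G(0)>\mu(B-A)$.

Otherwise $y=0$, and (4) and (7) give
$$L_j\ge\min\{A,\ c+\theta Be^{-\lambda Y}\}.$$
The first term exceeds $L^*$. In case (i) of Lemma 2, the second is at least $\theta B$. In case (ii), the function $M$ associated with $\pi(y_+)$ is positive before $y_+$. Letting $t\uparrow y_+$ gives
$$cpe^{-\lambda y_+}+\theta Be^{-\lambda Y}\ge\mu(B-Ae^{-\lambda y_+})\ge L^*.$$

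(b) Fix $u>T$ with $Ae^{-\lambda u}>L^*$, and let $\tau=u/N$. For large $N$, we have $u\le T_N$ and $c_N\ge s(e^{r\tau}-1)$. The conditions (9) also hold, because
$$c_N\to0,\qquad rA+\lambda Ae^{-\lambda u}>rB,\qquad\ell(\tau)\to Ae^{-\lambda u}<\theta B<L^a.$$
By Lemma 3, $\pi(\tau)$ is an equilibrium. Its loss tends to $Ae^{-\lambda u}$. A diagonal argument lets $Ae^{-\lambda u}$ decrease to $L^*$.

(c) We show that $Y\to0$. Otherwise $Y\ge\varepsilon$ along a subsequence, for some $\varepsilon\in(0,T)$. Case (i) of Lemma 2 is then impossible for large $N$. In case (ii), take $Y'=\varepsilon$ and $h=\varepsilon/N$ in (8). The left side is asymptotic to
$$\frac\varepsilon N\,\lambda\theta B(1-e^{-\lambda\varepsilon}),$$
while the right side is $O(c_N)=o(1/N)$. This is a contradiction.

By (7), $X\to T$ and $y_+\to0$, and $Z_j(\infty)\ge(N-1)y_-\ge T-o(1)$ for all $j$. Lemma 4 bounds each loss below by $\theta B-o(1)$. The plan $\pi(y_+)$ bounds it above by $\theta B+o(1)$. ∎

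### 5.4 The optimal cost

Above the myopic cut-off, $L^*=0$, and we can identify the best cost. Let $\Lambda_N$ be the infimum of the average loss over all costs $c>0$ and all equilibria.

**Proposition 5 (Optimal cost).** *Let $p>s/g$. As $N\to\infty$,*
$$\Lambda_N\sim(2-p)\,\frac{rs}\lambda\,\frac{\ln N}N.$$
*Any sequence of costs and equilibria whose average loss is asymptotic to $\Lambda_N$ has*
$$c_N\sim\frac{rs}\lambda\,\frac{\ln N}N.$$
*One such sequence is $c_N=s(e^{rT_N/N}-1)$ with the symmetric plan $\pi(T_N/N)$. For large $N$ this is an equilibrium, and its allocation is exactly the planner's.*

*Proof of Proposition 5.* Write $\varepsilon_N=(\ln N)/N$, and note that $\lambda T_N=\ln N+O(1)$.

For the stated sequence, $c_N\sim\mu s\varepsilon_N$ and $\ell(T_N/N)\sim\mu B\varepsilon_N$. Since $A>B$, the conditions (9) hold for large $N$. By Lemma 3 we have an equilibrium. Its loss is asymptotic to $\mu(B+s)\varepsilon_N=(2-p)\mu s\varepsilon_N$.

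Now take any sequence of costs and equilibria with average loss $O(\varepsilon_N)$. We bound the two parts of the loss in Lemma 4.

*Experimentation.* Lemma 4 gives $Ae^{-\lambda X}=O(\varepsilon_N)$, so $\lambda X\ge(1-o(1))\ln N$. Therefore
$$\ell(\min\{X,T_N\}/N)\ge(1-o(1))\mu B\varepsilon_N.$$

*The cost of a report.* By (7), $\lambda Y\ge(1-o(1))\ln N$. In case (i) of Lemma 2, $c_N$ is then bounded away from zero. In case (ii), fix $\alpha\in(0,1)$ and let $h=\alpha\varepsilon_N/\lambda$. For large $N$ we have $h\le y_+$, and $Y-Nh\to\infty$. With $Y'=Y$, inequality (8) becomes
$$(1-o(1))\,rBh\le c_N\,(1-p+o(1)).$$
As $\alpha$ is arbitrary, in both cases
$$c_N\ge(1-o(1))\mu s\varepsilon_N.\tag{10}$$

*Expenditure.* Let a best response with loss $L_j$ buy its first report at $t\in[y,\infty]$. Before $t$ we have $z\le T$, so the bracket in (1) is at least $\theta B$. Hence $\theta B(1-e^{-rt})\le L_j$. By Bernoulli's inequality, the first report costs
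$$c_Ne^{-rt}w(y)\ge c_N(e^{-rt})^{1/\theta}\ge c_N\Big(1-\frac{L_j}{\theta^2B}\Big).$$
The average expenditure is thus at least $(1-o(1))c_N$.

By Lemma 4, the average loss is at least $(1-o(1))(\mu B\varepsilon_N+c_N)$. Together with (10), this proves both asymptotic formulas. ∎

For example, take $r=\lambda=s=1$, $g=2$, $p=0.6$ and $N=100$. With free information, the benchmark loss is $L^0\approx0.202$. With $c=0.052$, Lemma 3 applies at $\tau=T_N/N\approx0.0502$. Each player then loses about $0.071$, of which $0.048$ is spent on reports.

## 6 Discussion

**Multiplicity.** The gains above concern the best equilibria. A small cost does not force players to coordinate on a late report, and Proposition 3 shows that the rescaled gain can be anywhere in $[0,K]$.

**Robustness of KRC's equilibria.** By Propositions 1 and 2, even with full reports, all pure Nash outcomes approach full experimentation until $p^*$ as $c\to0$. KRC's symmetric equilibrium, with its interior allocations, is not such a limit. This differs from MM's flow-cost model, whose symmetric equilibrium reduces to KRC's at zero cost.

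**Credibility with full reports.** Proposition 1 concerns pure Nash equilibria only. With full reports, a player who discovers that an opponent has shirked may want to resume experimenting. This cannot happen after a unilateral deviation from $\pi(\tau)$ if $(N-1)\tau\ge T$, since the others' own failures already bring the belief to $p^*$ or below. For large $N$, this condition holds in Proposition 5 and can be imposed in Proposition 4(b). It fails for small costs in Proposition 2(b). We therefore do not claim that the square-root gain survives in perfect Bayesian equilibrium when reports show actions. When they show only breakthroughs, the issue does not arise.

**Information structure.** One report covers all opponents. With two players this is the same as inspecting the opponent. With more players and a separate price for each inspection, players would also choose whom to inspect, and Propositions 4 and 5 do not cover that game.
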